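\documentclass[10pt]{IEEEtran}
\usepackage{amsmath,amssymb}
\newcommand{\qed}{\fbox{}}
\newcommand{\ve}[1]{\boldsymbol{#1}}
\newcommand{\Ren}{{\cal R}}
\newtheorem{example}{Example}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}

\title{A Double Counting Proof of the Stopping Set Bounds for Redundant Random Matrix Ensembles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section*{Abstract}
A redundant random ensemble is obtained by cutting a uniformly random binary
$m\times n$ matrix into blocks of $L$ rows, where $L$ divides $m$, and taking
all nontrivial linear combinations within each block.
Wadayama bounded its average stopping set (SS) weight distribution from above
and below at every weight $1\le w\le n$.
This paper gives a short, self-contained proof of that theorem, with the same
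constants. The upper bound, originally obtained by the second moment method,
follows from counting one set of pairs in two ways.
No pair correlation, variance or Cauchy--Schwarz inequality is needed.
The count is tight for $L=2$, so it also gives Wadayama's exact formula for that
case, which previously had a separate proof.

\subsection*{Keywords}
Stopping set, Redundant parity check matrix, Random ensemble, Double counting

\section{Introduction}
Iterative decoding over the binary erasure channel gets stuck exactly when the
erased positions include a non-empty stopping set (SS) of the parity check
matrix, as observed by Di et al.~\cite{Di}.
Ensemble averages of the number of such sets were studied in \cite{Di} and by
Orlitsky et al.~\cite{Orlitsky}.
Linearly dependent checks can destroy stopping sets without changing the code.
How many of them are needed is the subject of Schwartz and
Vardy~\cite{Schwartz} and of later work such as \cite{Yakimenka}.

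Wadayama~\cite{Wadayama} measured this effect for redundant random ensembles of
extension degree $L$. His main result \cite[Theorem 2]{Wadayama} is a pair of
bounds on their average SS weight distribution, from which his asymptotic
estimates follow. The problem reduces to estimating the probability $P_L$ that
$L$ random binary vectors of length $w$ span no vector of weight one.
The lower bound on $P_L$ is immediate. For the upper bound, he computes the
first two moments of the weight distribution of a random linear code and
applies a second moment inequality from \cite{Alon}.
He also finds $P_2$ exactly, by an unrelated analysis of how two rows overlap
\cite[Lemma 7 and Theorem 1]{Wadayama}.

The same probability occurs in network coding. The results of Gadouleau and
Goupil~\cite{Gadouleau} and of Claridge and Chatzigeorgiou~\cite{Claridge}
express it exactly as an alternating sum of Gaussian binomial coefficients,
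but the upper bound is not apparent from that sum.
The shortest earlier route to the bound that we know is Wadayama's own,
condensed by noting that distinct nontrivial combinations of the rows are
pairwise independent.

Here we replace the moment argument by the linear inequality
\[
(2^L-1)\,w2^{-w}\,P_{L-1}\le 1-P_L \qquad (L,w\ge1),
\]
which we prove by one double count.
The condensed moment argument is also only a few lines long, so the saving over
it lies in the ingredients. That argument needs the joint law of two
combinations, an evaluation of the second moment, and the Cauchy--Schwarz
inequality. Ours needs one change of basis and the number of solutions of one
linear system. It also absorbs the separate analysis of $L=2$, where the second
moment bound is not exact in general but our inequality is an equality.

The reduction to a single block and the lower bound are due to
\cite{Wadayama}, and we include their brief proofs.
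One half of our count is the dimension argument for two set families with odd
cross-intersections, known from Frankl and R\"odl~\cite{Frankl}
(see also \cite[Section 1]{Lubetzky}); it too is proved in full.
We have not found the displayed inequality, or this use of the dimension
argument, in earlier work.

\section{Average SS weight distribution}
This section fixes the terminology, which follows \cite{Wadayama}.
Vectors are row vectors over the binary field $F_2$, and $\ve a\cdot\ve u$ is
the inner product over $F_2$. The size of a set $X$ is written $\#X$.

\begin{definition}[Stopping set]
A set $X$ of columns of a binary matrix is a {\em stopping set} if no row has
exactly one nonzero entry in $X$.
\hfill\qed
\end{definition}

\begin{definition}[Redundant random ensemble]
Let $m,n,L$ be positive integers such that $L$ divides $m$.
Cut a binary $m\times n$ matrix $H$ into $m/L$ blocks of $L$ consecutive rows.
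Replacing each block by the $2^L-1$ nontrivial linear combinations of its rows
gives the matrix $H^{(L)}$.
The ensemble $\Ren_{m,n}^{(L)}$ is the distribution of $H^{(L)}$ when $H$ is
uniformly random.
\hfill\qed
\end{definition}

\begin{definition}[Average SS weight distribution]
We write $S_w^{\Ren_{m,n}^{(L)}}$ for the expected number of stopping sets of
size $w$ in $H^{(L)}$.
\hfill\qed
\end{definition}

\section{Average SS weight distributions of redundant random ensembles}

\subsection{Reduction to one block}
Fix $w\ge1$, and let
\[
p=w2^{-w}
\]
be the probability that a uniform vector in $F_2^w$ has weight one.
Call a binary matrix {\em good} if its row space contains no vector of weight
one. Let $P_L$ be the probability that a uniform $L\times w$ matrix is good,
with $P_0=1$.

\begin{lemma}\label{block}
If $L$ divides $m$ and $1\le w\le n$, then
\begin{equation}
S_w^{\Ren_{m,n}^{(L)}}=\binom nw P_L^{m/L}.
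\end{equation}
(Proof)
Restricted to a given set $X$ of $w$ columns, the blocks of $H$ are $m/L$
independent uniform $L\times w$ matrices.
The set $X$ is a stopping set of $H^{(L)}$ exactly when all of them are good.
Now sum over $X$.
\hfill\qed
\end{lemma}

\subsection{Counting in two ways}
Let $G$ be a uniform $L\times w$ matrix.
We shall count the ways of choosing a weight-one combination of its rows
together with a hyperplane of combinations none of which has weight one.

\begin{lemma}\label{count}
For all $L,w\ge1$,
\begin{equation}\label{key}
(2^L-1)\,p\,P_{L-1}\le 1-P_L .
\end{equation}
(Proof)
Let $B=\{\ve b\in F_2^L:\ve bG\text{ has weight one}\}$.
Call a pair $(\ve a,\ve u)\in F_2^L\times F_2^L$ a {\em witness} for $G$ if
\[
\ve a\in B\quad\text{and}\quad \ve b\cdot\ve u=1\ \text{ for all }\ve b\in B.
\]
The second condition says that $\ve u^\perp$ misses $B$.

{\em Fix the matrix.}
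Suppose $G$ has a witness. Then $G$ is not good.
Let $d$ be the dimension of the span of $B$.
The equations for $\ve u$ have rank $d$, so they have $2^{L-d}$ solutions.
A solution defines a nonzero linear form on the span of $B$.
This form equals $1$ on exactly half of the span, so $\#B\le2^{d-1}$.
Hence $G$ has at most $2^{L-d}2^{d-1}=2^{L-1}$ witnesses.

{\em Fix the pair.}
Only the $(2^L-1)2^{L-1}$ pairs with $\ve a\cdot\ve u=1$ can be witnesses.
For such a pair, let $T$ be an invertible matrix whose rows are a basis of
$\ve u^\perp$ followed by $\ve a$.
The pair is a witness exactly when the first $L-1$ rows of $TG$ form a good
matrix and the last row has weight one.
Since $TG$ is uniform, this has probability $pP_{L-1}$.

The expected number of witnesses therefore satisfies
\[
(2^L-1)2^{L-1}\,pP_{L-1}\le 2^{L-1}(1-P_L),
\]
which is (\ref{key}).
\hfill\qed
\end{lemma}

\subsection{Upper and lower bounds}
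The following statement is Theorem 2 of \cite{Wadayama}.

\begin{theorem}[Bounds on $S_w^{\Ren_{m,n}^{(L)}}$]\label{main}
Let $L$ divide $m$, let $1\le w\le n$, and put
$A=\max\{1-(2^L-1)w2^{-w},\,0\}$. Then
\begin{align*}
S_w^{\Ren_{m,n}^{(L)}}&\ge\binom nw\max\{A^{m/L},\,2^{-m}\},\\
S_w^{\Ren_{m,n}^{(L)}}&\le\binom nw
\left(\frac{1-w2^{-w}}{(2^L-1)w2^{-w}+1-w2^{-w}}\right)^{m/L}.
\end{align*}
(Proof)
Each of the $2^L-1$ nontrivial combinations of the rows of $G$ is uniform, so
the union bound gives $P_L\ge A$.
Also, $G$ is good if all its rows have even weight, so $P_L\ge2^{-L}$.

If $G$ is good, then its first $L-1$ rows form a good matrix and its last row
does not have weight one. Thus $P_L\le(1-p)P_{L-1}$, and Lemma~\ref{count}
gives
\[
(2^L-1)\,p\,P_L\le(1-p)(1-P_L).
\]
Solving for $P_L$, we obtain
\[
P_L\le\frac{1-p}{(2^L-1)p+1-p}.
\]
Inserting the three estimates into Lemma~\ref{block} proves the theorem.
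\hfill\qed
\end{theorem}

\subsection{Exact distribution for $L=2$}
The proof of the main theorem is now complete.
A closer look at the same count shows how much is lost in (\ref{key}).

\begin{lemma}\label{exact}
Let $L,w\ge1$, and let $t$ be the number of weight-one vectors in the row
space of $G$. Then
\begin{equation}\label{identity}
(2^L-1)\,p\,P_{L-1}=E[\,t\,2^{1-t}\,].
\end{equation}
In particular, equality holds in (\ref{key}) if $\min\{L,w\}\le2$. \\
(Proof)
Suppose $t\ge1$, and let $k$ be the dimension of the kernel of
$\ve b\mapsto\ve bG$.
The set $B$ is the preimage of $t$ linearly independent vectors, so
$\#B=t2^k$ and $d=t+k$.
The equations for $\ve u$ are solvable, because the vector of row parities of
$G$ is a solution.
Thus $G$ has $t2^k\cdot2^{L-t-k}=t2^{L-t}$ witnesses, and this formula also
holds for $t=0$.
Taking expectations and dividing by $2^{L-1}$ gives (\ref{identity}).
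Finally, $t\le\min\{L,w\}$, and $t2^{1-t}=1$ for $t=1,2$.
\hfill\qed
\end{lemma}

\begin{corollary}\label{two}
For even $m$ and $1\le w\le n$,
\begin{equation}
S_w^{\Ren_{m,n}^{(2)}}=\binom nw\left(1-3p+3p^2\right)^{m/2}.
\end{equation}
(Proof)
Since $P_1=1-p$, equality in (\ref{key}) reads $P_2=1-3p(1-p)$.
Apply Lemma~\ref{block}.
\hfill\qed
\end{corollary}

This is Theorem 1 of \cite{Wadayama}, where $P_2$ appears in the form
\[
(1-p)^2-2^{1-2w}\sum_{\gamma=2}^{w}\binom w\gamma(w-\gamma).
\]
The two expressions agree because the sum equals $w2^{w-1}-w^2$.

\begin{example}
Take $L=3$. The two sides of (\ref{key}) differ by $\frac14\Pr[t=3]$.
We have $t=3$ exactly when $G$ consists of an invertible $3\times3$ matrix
(168 choices) and $w-3$ zero columns. Hence
\[
P_3=1-7p\,(1-3p+3p^2)-42\binom w3 8^{-w}.
\]
For $w=1,\dots,5$, the number $8^wP_3$ of good matrices is
$1$, $8$, $71$, $792$, $10683$.
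These are the values found by computer search in \cite[Table IV]{Wadayama}.
\hfill\qed
\end{example}

\section{Conclusion}
Wadayama's upper bound, for every $L$ dividing $m$ and every $1\le w\le n$,
comes down to two facts.
An $L\times w$ matrix has at most $2^{L-1}$ witnesses, and none if it is good.
Each pair with $\ve a\cdot\ve u=1$ is a witness with probability $pP_{L-1}$.
For $L=2$, every matrix that is not good attains the maximum, which gives his
exact formula as well.

\begin{thebibliography}{10}
\bibitem{Di}
C.~Di, D.~Proietti, I.~E.~Telatar, T.~J.~Richardson and R.~L.~Urbanke,
``Finite-length analysis of low-density parity-check codes on the binary
erasure channel,'' {\em IEEE Trans. Inf. Theory}, vol.~48, pp.~1570--1579, 2002.

\bibitem{Orlitsky}
A.~Orlitsky, K.~Viswanathan and J.~Zhang,
``Stopping set distribution of LDPC code ensembles,''
{\em IEEE Trans. Inf. Theory}, vol.~51, pp.~929--953, 2005.

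\bibitem{Schwartz}
M.~Schwartz and A.~Vardy,
``On the stopping distance and the stopping redundancy of codes,''
{\em IEEE Trans. Inf. Theory}, vol.~52, pp.~922--932, 2006.

\bibitem{Yakimenka}
Y.~Yakimenka, V.~Skachek, I.~E.~Bocharova and B.~D.~Kudryashov,
``Stopping redundancy hierarchy beyond the minimum distance,''
arXiv:1804.06770, 2018.

\bibitem{Wadayama}
T.~Wadayama,
``Average stopping set weight distribution of redundant random matrix
ensembles,'' arXiv:0705.3992, 2007.

\bibitem{Alon}
N.~Alon and J.~H.~Spencer, {\em The Probabilistic Method}, 2nd ed., Wiley, 2000.

\bibitem{Gadouleau}
M.~Gadouleau and A.~Goupil,
``A matroid framework for noncoherent random network communications,''
{\em IEEE Trans. Inf. Theory}, vol.~57, pp.~1031--1045, 2011.

\bibitem{Claridge}
J.~Claridge and I.~Chatzigeorgiou,
``Probability of partially decoding network-coded messages,''
arXiv:1607.04725, 2016.

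\bibitem{Frankl}
P.~Frankl and V.~R\"odl, ``Forbidden intersections,''
{\em Trans. Amer. Math. Soc.}, vol.~300, pp.~259--286, 1987.

\bibitem{Lubetzky}
N.~Alon and E.~Lubetzky, ``Uniformly cross intersecting families,''
arXiv:math/0608173, 2006.
\end{thebibliography}

\end{document}
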